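# Step sizes of optimal order for a viscosity algorithm for variational inequality and fixed point problems in q-uniformly smooth Banach spaces, 1 < q < 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Cai's viscosity algorithm for a system of two variational inequalities and a strict pseudocontraction on a sunny nonexpansive retract of a $q$-uniformly smooth Banach space. The usual step size condition for an $\alpha$-inverse-strongly accretive operator is $\lambda\le\Lambda\alpha^{1/(q-1)}$ with $\Lambda=(q/C_q)^{1/(q-1)}$, where $C_q$ is the smoothness constant. We prove strong convergence of the same algorithm with a constant $\Lambda>3/(4C_q)$. For each $q\in(1,2)$, two-dimensional examples show that the order $1/C_q$ cannot be improved in general. In $L_p$ with $q=p$, the usual constant tends to $0$ exponentially fast as $p\to1$. We show that one can take $\Lambda=1$ for $1<p\le2$ and $\Lambda=2-2(7/8)^{1/(p-1)}$ for $1<p\le1.1$, whereas no constant above $2$ is possible.

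**MSC:** 47H06; 47H09; 47J25; 49J40

**Keywords:** strong convergence; variational inequality; step size; strict pseudocontraction; $q$-uniformly smooth Banach space

## 1 Introduction

Throughout, $X$ is a real smooth Banach space, $C\subset X$ is nonempty, closed and convex, and $1<q\le2$. The fixed point set of a mapping $T$ is written $F(T)$. The generalized duality mapping $j=j_q:X\to X^*$ is determined by
$$\langle x,jx\rangle=\|x\|^q,\qquad \|jx\|=\|x\|^{q-1}.$$

For $\alpha>0$, we call $A:C\to X$ *$\alpha$-inverse-strongly accretive* if
$$\langle Ax-Ay,j(x-y)\rangle\ge\alpha\|Ax-Ay\|^q,\quad\forall x,y\in C.\tag{1.1}$$
In that case $\alpha^{1/(q-1)}A$ is $1$-inverse-strongly accretive, and hence nonexpansive. We call $T:C\to C$ a *$\delta$-strict pseudocontraction* if $I-T$ is $\delta$-inverse-strongly accretive, and we put $T_\theta=(1-\theta)I+\theta T$.

Given $A,B:C\to X$ and $\lambda,\mu>0$, the general system of variational inequalities asks for $(x^*,y^*)\in C\times C$ with
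$$\begin{cases}\langle\lambda Ay^*+x^*-y^*,j(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle\mu Bx^*+y^*-x^*,j(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.2}$$
Ceng *et al.* [1] studied this system in Hilbert spaces. In Banach spaces, a single inequality was treated by Aoyama *et al.* [2], and the case $q=2$, $\lambda=\mu=1$ by Yao *et al.* [3]. Since $\lambda$ and $\mu$ are part of the problem, a restriction on them limits which systems can be solved.

To find a solution of (1.2) with $x^*\in F(T)$ in a $q$-uniformly smooth space, Cai [4] proposed the algorithm
$$\begin{cases}y_n=Q_C(x_n-\mu Bx_n),\\ z_n=Q_C(y_n-\lambda Ay_n),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT_\theta z_n,\quad n\ge1,\end{cases}\tag{1.3}$$
where $Q_C$ is a sunny nonexpansive retraction and $f$ is a contraction. For $A,B,T$ with constants $\alpha,\beta,\delta$, Theorem 3.1 of [4] gives strong convergence when $0<\theta<1$ and
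$$\lambda\le\Lambda\alpha^{\frac1{q-1}},\qquad\mu\le\Lambda\beta^{\frac1{q-1}},\qquad\theta<\Lambda\delta^{\frac1{q-1}},\tag{1.4}$$
with
$$\Lambda=(q/C_q)^{\frac1{q-1}}.\tag{1.5}$$
Here $C_q$ is the constant in Xu's inequality [5].

The constant (1.5) is standard for strict pseudocontractions [6], forward-backward splitting [7] and systems of variational inclusions [8]. In Hilbert spaces, the forward-backward step can be doubled if the iteration is suitably relaxed [9, 10]. We know of no earlier result that improves the order of (1.5).

In this paper, we show that (1.5) has the wrong order for every $q<2$. Algorithm (1.3) converges with a constant of order $1/C_q$, and this order is optimal. In $L_p$, we obtain a constant within a factor $2$ of the optimum for all $1<p\le2$, and one that is asymptotically exact as $p\to1$.

The usual proof of (1.5) applies (1.1) to a single pair of points. We use the convexity of $C$ to replace $A$ by a linear operator, and then apply (1.1) at two auxiliary vectors on either side of the vector of interest.

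## 2 Preliminaries

The space $X$ is *$q$-uniformly smooth* if its modulus of smoothness is $O(t^q)$. Such a space is smooth and reflexive, and from now on $X$ is assumed to be of this kind. A retraction $Q:X\to C$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for all $x\in X$ and $t\ge0$.

We write
$$\phi(x)=\frac{\|x\|^q}q,\qquad\kappa_q=\sup_{s>0}\frac{s^{2-q}}{1+s}=(q-1)^{q-1}(2-q)^{2-q}\in\Big[\frac12,1\Big],$$
with $0^0=1$. The derivative of $\phi$ is $j$. For real $t$, put $\iota(t)=|t|^{q-1}\operatorname{sgn}t$. In $L_p$, $1<p\le2$, over any measure space, we always take $q=p$, so that $jv=\iota(v)$ pointwise.

The first five lemmas are known.

**Lemma 2.1** ([5]) *A smooth Banach space is $q$-uniformly smooth if and only if there is a constant $C_q$ such that, for all $x,y$,*
$$\|x+y\|^q\le\|x\|^q+q\langle y,jx\rangle+C_q\|y\|^q.$$

We let $C_q$ denote the least such constant.

**Lemma 2.2** ([11, 12]) *Let $Q_C$ be a sunny nonexpansive retraction of $X$ onto $C$, and let $x\in X$, $z\in C$. Then $z=Q_Cx$ if and only if $\langle x-z,j(y-z)\rangle\le0$ for all $y\in C$.*

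Consequently, $(x^*,y^*)$ solves (1.2) exactly when $y^*=Q_C(x^*-\mu Bx^*)$ and $x^*$ is a fixed point of
$$G=Q_C(I-\lambda A)Q_C(I-\mu B).\tag{2.1}$$

We use the following conditions on sequences $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}$ in $[0,1]$:

- (i) $\alpha_n+\beta_n+\gamma_n=1$;
- (ii) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (iii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

**Lemma 2.3** ([4], Theorem 4.3 with $T=I$) *Let $W:C\to C$ be nonexpansive with $F(W)\ne\emptyset$, let $f:C\to C$ be a contraction, and assume (i)-(iii). For any $x_1\in C$, the sequence $x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nWx_n$ converges strongly to a point $x^*\in F(W)$ satisfying $\langle x^*-f(x^*),j(x^*-u)\rangle\le0$ for all $u\in F(W)$.*

**Lemma 2.4** ([13]; see also [14], Chapter 7) *If a reflexive subspace $Y$ of a Banach space is a nonexpansive retract of that space, then $Y$ is the range of a linear projection of norm at most one.*

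**Lemma 2.5** ([15, 16]) *The range of a linear projection of norm one on an $L_p$ space, $1<p<\infty$, is linearly isometric to an $L_p$ space.*

It is convenient to measure smoothness by the Hölder constant of $j$,
$$H_X=\sup_{u\ne v}\frac{\|ju-jv\|}{\|u-v\|^{q-1}}.$$
The scalar inequality $|\iota(s)-\iota(t)|\le2^{2-q}|s-t|^{q-1}$ gives $H_{L_p}\le2^{2-p}$. A standard duality argument shows that $H_X$ and $C_q$ are always comparable.

**Lemma 2.6** *We have $C_q\le H_X\le e^{1/4}C_q$.*

*Proof* Integrating $j$ along a segment gives the first inequality. For the second, let $r=q/(q-1)$. Convexity and Lemma 2.1 give, for all $u,v,h$,
$$\phi(v)+\langle u-h-v,jv\rangle\le\phi(u-h)\le\phi(u)-\langle h,ju\rangle+\frac{C_q}q\|h\|^q.$$
Optimizing over $h$, we get
$$\phi(u)-\phi(v)-\langle u-v,jv\rangle\ge r^{-1}C_q^{1-r}\|ju-jv\|^r.$$
Adding the same inequality with $u$ and $v$ interchanged yields
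$$2r^{-1}C_q^{1-r}\|ju-jv\|^r\le\|u-v\|\,\|ju-jv\|.$$
Thus $H_X\le(r/2)^{q-1}C_q$. Finally, $\ln(r/2)\le\ln2+r/4-1$, so
$$(q-1)\ln(r/2)\le(q-1)(\ln2-3/4)+1/4\le1/4.\qquad\square$$

The next two lemmas reduce the step size question to linear operators. Their proofs use the smoothing and weak compactness methods of Lipschitz geometry (see [13, 14]). Put
$$Y_0=\operatorname{span}(C-C),\qquad Y=\overline{Y_0}.$$
We may assume that $C$ has more than one point.

**Lemma 2.7** *Let $Q_C$ be a sunny nonexpansive retraction of $X$ onto $C$. Then there is a linear projection $P$ of norm one from $X$ onto $Y$. If $A:C\to X$ is $\alpha$-inverse-strongly accretive, then so is $PA$, and $Q_C(I-\lambda A)=Q_C(I-\lambda PA)$ for all $\lambda>0$.*

*Proof* Direct the nonempty finite sets $K\subset C$ by inclusion. Choose $z_K$ in the relative interior of $\operatorname{conv}K$. Choose $\varepsilon_K>0$ such that $z_K+\varepsilon_Kw\in C$ whenever $w\in\operatorname{span}(K-K)$ and $\|w\|\le|K|$. The mappings
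$$R_Kx=\varepsilon_K^{-1}\big(Q_C(z_K+\varepsilon_Kx)-z_K\big)$$
are nonexpansive from $X$ into $Y$ and vanish at $0$. Each $w\in Y_0$ is fixed by $R_K$ for all large $K$. By reflexivity and Tychonoff's theorem, a subnet converges pointwise in the weak topology. Its limit is a nonexpansive retraction onto $Y$, so Lemma 2.4 provides $P$.

For $y\in Y$, the functional $P^*jy$ has norm at most $\|y\|^{q-1}$ and takes the value $\|y\|^q$ at $y$. By smoothness it equals $jy$, that is,
$$\langle Pa,jy\rangle=\langle a,jy\rangle,\quad\forall a\in X,\ y\in Y.$$
The two remaining assertions now follow from $\|P\|=1$ and from Lemma 2.2, respectively. $\square$

**Lemma 2.8** *Let $A:C\to Y$ be $1$-inverse-strongly accretive, and let $x,y\in C$ be distinct. Then there is a bounded linear operator $L:Y\to Y$ such that $L(x-y)=Ax-Ay$ and*
$$\langle Lw,jw\rangle\ge\|Lw\|^q,\quad\forall w\in Y.\tag{2.2}$$

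*Proof* For $w\in Y_0$, let
$$\Gamma(w)=\{b\in Y:\langle b,jw\rangle\ge\|b\|^q\}.$$
This set is closed and convex, contains $0$, and lies in the ball of radius $\|w\|$. Hence it is weakly compact. By (1.1), it contains every quotient $(A(z+tw)-Az)/t$ with $t>0$ and $z,z+tw\in C$.

Let $K\subset C$ be finite with $x,y\in K$. Put $Z=\operatorname{conv}K$, $E=\operatorname{span}(K-K)$ and $\varepsilon=|K|^{-1}(1+\operatorname{diam}K)^{-1}$. Take a smooth probability density $\varrho$ on the affine hull of $Z$, compactly supported in the relative interior of $Z$. The mapping
$$A_Kz=\int A\big((1-\varepsilon)z+\varepsilon u\big)\varrho(u)\,du$$
is defined on a relative neighborhood of $Z$. It is smooth there, since a change of variables moves $z$ into $\varrho$. Also $\|A_Kz-Az\|\le1/|K|$ on $Z$. Define
$$L_Kw=\frac1{1-\varepsilon}\int_0^1DA_K\big(y+t(x-y)\big)w\,dt\quad(w\in E),$$
and let $L_Kw=0$ for $w\in Y_0\setminus E$.

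For $w\in E$, the vector $(1-\varepsilon)^{-1}DA_K(z)w$ is a limit of averages of the quotients above. Hence $L_Kw\in\Gamma(w)$. Moreover, as $K$ increases,
$$L_K(x-y)=\frac{A_Kx-A_Ky}{1-\varepsilon}\to Ax-Ay.$$
Let $L$ be a cluster point of the net $(L_K)$ in the compact product $\prod_{w\in Y_0}\Gamma(w)$. Any two vectors of $Y_0$ eventually lie in $E$, so $L$ is linear. Its continuous extension to $Y$ has the required properties. $\square$

**Lemma 2.9** *Let $L:Y\to Y$ be linear and satisfy (2.2). Then $\|I-\lambda L\|\le1$ for $0<\lambda\le2\kappa_q/H_X$.*

*Proof* By (2.2), $\|L\|\le1$. Let $v\in Y$ and $b=Lv$. We may assume $b\neq0$ and, by scaling, $\|b\|=1$. For $s,t>0$, put
$$z=v-tb,\qquad w=v+sb,\qquad\omega=\frac t{s+t}.$$
Then $b=(1-\omega)Lz+\omega Lw$ and $\|Lw\|\le1+s$. By (2.2) and the convexity of $\|\cdot\|^q$,
$$\begin{aligned}\langle b,jz\rangle&=(1-\omega)\langle Lz,jz\rangle+\omega\langle Lw,jw\rangle+\omega\langle Lw,jz-jw\rangle\\&\ge(1-\omega)\|Lz\|^q+\omega\|Lw\|^q-\omega(1+s)H_X(s+t)^{q-1}\\&\ge1-H_X\,t\,(1+s)s^{q-2}.\end{aligned}$$
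Optimizing over $s$ gives $\langle b,j(v-tb)\rangle\ge1-H_Xt/\kappa_q$. Therefore
$$\phi(v)-\phi(v-\lambda b)=\int_0^\lambda\langle b,j(v-tb)\rangle\,dt\ge\lambda-\frac{H_X\lambda^2}{2\kappa_q}\ge0.\qquad\square$$

In $L_p$, the auxiliary vectors can be chosen pointwise, which gives a better estimate.

**Lemma 2.10** *Let $L$ be a linear operator on $L_p$, $1<p\le2$, satisfying (2.2) for all $w\in L_p$. Then $\|I-L\|\le1$. If $p\le1.1$, then also $\|I-\lambda L\|\le1$ for $\lambda=2-2(7/8)^{1/(p-1)}$.*

*Proof* If $p\ge3/2$, then $C_p\le2^{2-p}\le p$, and Lemma 2.1 gives $\|I-L\|\le1$. So assume that $\varepsilon:=p-1\le1/2$, and let $\lambda\in(0,2)$ be one of the two values under consideration.

Fix $v\in L_p$ and put $b=Lv$. Write $t=v/b$ where $b\ne0$, and let
$$S=\{b\ne0,\ 0<t<\lambda/2\}.$$
We shall choose constants $\omega\in(0,1)$, $M>0$ and a continuous function $a=a(t)\in[0,1]$. Define $h=ab$ on $S$ and $h=0$ elsewhere, and set
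$$c=Lh,\qquad z=v-h,\qquad w=v+\frac{1-\omega}\omega h.$$
Then $v=(1-\omega)z+\omega w$. Consider the function $E=E_1+E_2+E_3+E_4$, where
$$\begin{aligned}E_1&=\frac{|v-\lambda b|^p-|v|^p}{p\lambda},&E_2&=(1-\omega)\big((Lz)\iota(z)-|Lz|^p\big),\\E_3&=\omega\big((Lw)\iota(w)-|Lw|^p\big),&E_4&=M\big(|h|^p-|c|^p\big).\end{aligned}$$
By (2.2) and $\|L\|\le1$, the integrals of $E_2,E_3,E_4$ are nonnegative. It therefore suffices to prove that $E\le0$ pointwise.

*Points outside $S$.* Here $z=w=v$ and $(1-\omega)Lz+\omega Lw=b$, so
$$E\le E_1+b\,\iota(v)-|b|^p.$$
The right side vanishes if $b=0$. Otherwise it equals $|b|^p(\psi(t)-1)$, where
$$\psi(t)=\frac1\lambda\int_0^\lambda\big(\iota(t)-\iota(t-u)\big)\,du.$$
For $t\le0$, the integrand is at most $u^\varepsilon$, so $\psi(t)\le(\lambda/2)^\varepsilon\le1$. For $t\ge\lambda/2$, we have $\iota'\ge\iota'(t)$ almost everywhere on $[t-\lambda,t]$. Hence $\psi'(t)\le0$, and $\psi(t)\le\psi(\lambda/2)=(\lambda/2)^\varepsilon\le1$.

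*Points of $S$.* Dividing all pointwise values by $b$, we may take $b=1$, $v=t$ and $h=a$, with $c$ an arbitrary real number. Then $z=t-a$, $Lz=1-c$ and
$$E_3=\omega^{-\varepsilon}(\xi\zeta^\varepsilon-|\xi|^p),\qquad\xi=\omega+(1-\omega)c,\quad\zeta=\omega t+(1-\omega)a\in(0,1].\tag{2.3}$$

*Case 1: $\lambda=1$.* Take $a=t$, $\omega=\varepsilon/4$ and $M=(5/2)^\varepsilon/p$. Since $0<t<1/2$, convexity gives
$$(1-t)^p\le1-2t(1-2^{-p})\le1-(2^p-1)t^p.$$
Thus $pE_1\le1-2^pt^p$.

Next, $(1+\varepsilon)(1-\varepsilon/4)\ge(5/3)^\varepsilon$, because the difference is concave in $\varepsilon$ and nonnegative at $0$ and $1/2$. By convexity, $1\le(5/3)^\varepsilon|1-c|^p+(5/2)^\varepsilon|c|^p$. Hence
$$pE_2=-p(1-\omega)|1-c|^p\le-1+(5/2)^\varepsilon|c|^p.$$
Maximizing (2.3) over $\xi$, and using $(4/\varepsilon)^\varepsilon\le\sqrt8$ and $p^{1/\varepsilon}\ge2$, we obtain
$$pE_3\le(4/\varepsilon)^\varepsilon\,\varepsilon\,p^{-1/\varepsilon}t^p\le\sqrt2\,\varepsilon t^p.$$
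Adding these estimates and $pE_4$ gives
$$pE\le\big((5/2)^\varepsilon+\sqrt2\,\varepsilon-2^p\big)t^p\le\big(1+3\varepsilon-(2+\varepsilon)\big)t^p\le0.$$

*Case 2: $\varepsilon\le0.1$ and $\lambda=2-2(7/8)^{1/\varepsilon}$.* Put $d=1-t$ and $y=1-c$. Then $0<d<1$ and $d^\varepsilon>7/8$. Take $a=1-0.9d$, $\omega=0.1$ and $M=p/0.9$, so that $z=-d/10$.

The difference quotient $E_1$ increases with $\lambda$. Comparing with $\lambda=2$, we get
$$E_1\le\frac12\int_{1-d}^{1+d}u^\varepsilon\,du\le d.$$
Also $E_2=-0.9\big((d/10)^\varepsilon y+|y|^p\big)$. Young's inequality and the tangent inequality $|u|^p\ge1+p(u-1)$ give
$$E_3\le10^\varepsilon\frac\varepsilon p\big(1-|\xi|^p\big)\le0.9\cdot10^\varepsilon\varepsilon y,\qquad E_4\le M(a-1+py)=-pd+\frac{p^2y}{0.9}.$$
It follows that
$$E\le-\varepsilon d+0.9(\rho y-|y|^p),\qquad\rho=\frac{p^2}{0.81}+10^\varepsilon\varepsilon-(d/10)^\varepsilon>0.$$
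We have $\rho\le pd^\varepsilon$, since
$$\frac{p^2}{0.81}+10^\varepsilon\varepsilon<1.62<\frac78(2-1.31\varepsilon)\le(p+10^{-\varepsilon})d^\varepsilon.$$
Young's inequality now gives $\rho y-|y|^p\le\varepsilon d^p\le\varepsilon d$, and so $E\le0$. $\square$

We say that $\Lambda$ is a *step constant* for $X$ in each of the following cases:

- (a) $\Lambda=(q/C_q)^{1/(q-1)}$;
- (b) $\Lambda=2\kappa_q/H_X$;
- (c) $X=L_p$, $1<q=p\le2$, and $\Lambda=1$;
- (d) $X=L_p$, $1<q=p\le1.1$, and $\Lambda=2-2(7/8)^{1/(p-1)}$.

**Lemma 2.11** *Let $\Lambda$ be a step constant for $X$, and let $Q_C$ be a sunny nonexpansive retraction of $X$ onto $C$. Let $A:C\to X$ be $\alpha$-inverse-strongly accretive and $0<\lambda\le\Lambda\alpha^{1/(q-1)}$. Then $Q_C(I-\lambda A)$ is nonexpansive. If $A(C)\subset Y$, then $I-\lambda A$ is nonexpansive.*

*Proof* By scaling, assume $\alpha=1$. By Lemma 2.7, it suffices to prove the second assertion. For distinct $x,y\in C$, Lemma 2.8 gives
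$$(I-\lambda A)x-(I-\lambda A)y=(I-\lambda L)(x-y)$$
with $L$ satisfying (2.2).

In case (a), $\|I-\Lambda L\|\le1$ by Lemma 2.1. In case (b), this is Lemma 2.9. In cases (c) and (d), $Y$ is isometric to an $L_p$ space by Lemmas 2.7 and 2.5. The duality mapping of $Y$ is obtained from $j$ by restriction, so Lemma 2.10 gives the same bound. By convexity, $\|I-\lambda L\|\le1$ for $0<\lambda\le\Lambda$. $\square$

## 3 Main results

**Theorem 3.1** *Let $X$ be a real $q$-uniformly smooth Banach space, $1<q\le2$, and let $\Lambda$ be any step constant (a)-(d) that applies to $X$. Let $Q_C$ be a sunny nonexpansive retraction of $X$ onto a closed convex set $C$. Let $A,B:C\to X$ be $\alpha$- and $\beta$-inverse-strongly accretive, let $T:C\to C$ be a $\delta$-strict pseudocontraction, and let $f:C\to C$ be a contraction. Suppose that*
$$0<\lambda\le\Lambda\alpha^{\frac1{q-1}},\qquad0<\mu\le\Lambda\beta^{\frac1{q-1}},\qquad0<\theta<\Lambda\delta^{\frac1{q-1}},\quad\theta\le1.$$
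*Assume (i)-(iii) and $F:=F(G)\cap F(T)\ne\emptyset$, with $G$ as in (2.1). Then, for every $x_1\in C$, the sequence (1.3) converges strongly to a point $x^*\in F$ satisfying*
$$\langle x^*-f(x^*),j(x^*-u)\rangle\le0,\quad\forall u\in F.\tag{3.1}$$

*Proof* By Lemma 2.11, $G$ is nonexpansive. Put $\theta_0=\Lambda\delta^{1/(q-1)}$. Since $I-T$ takes its values in $Y$, the same lemma shows that $I-s(I-T)$ is nonexpansive for $0\le s\le\theta_0$. Hence $W=T_\theta G$ is a nonexpansive self-mapping of $C$.

Next we show that $F(W)=F$. Clearly $F\subset F(W)$. Let $x\in F(W)$, $u\in F$ and $z=Gx$, and suppose that $z\ne Tz$. The convex function
$$\chi(s)=\phi\big(z-u-s(z-Tz)\big)$$
satisfies $\chi'(0)\le-\delta\|z-Tz\|^q<0$ and $\chi(\theta_0)\le\chi(0)$. Thus $\chi(\theta)<\chi(0)$, and
$$\|x-u\|=\|T_\theta z-u\|<\|z-u\|\le\|x-u\|,$$
which is impossible. So $z=Tz$, and then $x=T_\theta z=z\in F$.

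Finally, (1.3) reads $x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nWx_n$, and Lemma 2.3 applies. $\square$

**Corollary 3.2** *In every real $q$-uniformly smooth Banach space, Theorem 3.1 holds with $\Lambda=3/(4C_q)$.*

*Proof* By Lemma 2.6, $2\kappa_q/H_X\ge e^{-1/4}/C_q>3/(4C_q)$. $\square$

We now show how far these constants can be from optimal. In parts (1) and (2) below, we take $C=X$, $T=I$, $f=0$, and any sequences satisfying (i)-(iii) with all $\alpha_n<1$. The operators are linear, so $0\in F$.

**Theorem 3.3**

1. *In every nonzero space $X$, if $\lambda=\mu>2$, then (1.3) is unbounded for the $1$-inverse-strongly accretive operators $A=B=I$ and every $x_1\ne0$.*
2. *Let $1<q<2$ and $c>2^{2-q}\cdot2\kappa_q$. For every sufficiently large $H$, there are a two-dimensional $q$-uniformly smooth space with $H_X\le H$ and linear $1$-inverse-strongly accretive operators $A,B$ such that (1.3) with $\lambda=\mu=c/H$ is unbounded for some $x_1$.*
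3. *Let $1<q<2$ and $c>2\kappa_q$. For every sufficiently large $H$, there are a two-dimensional $q$-uniformly smooth space with $H_X\le H$ and a linear $1$-inverse-strongly accretive operator $B$ such that $\|I-(c/H)B\|>1$.*

*Proof* Suppose that $Gx_1=\sigma x_1$ with $\sigma>1$ and $x_1\neq0$. Then
$$x_{n+1}=\big(1-\alpha_n+(\sigma-1)\gamma_n\big)x_n,$$
so $\|x_n\|\to\infty$. This proves (1), where $G=(1-\lambda)^2I$. We prove (2) and (3) by a common construction.

*Step 1: the parameters.* For $k\in(0,1)$ and $\ell\in(0,\infty]$, let $g_0$ be the odd function with
$$g_0(t)=\min\Big\{\frac t{1+k^2t},\frac1k\Big\}\quad(t\ge0),$$
and put $g(t)=g_0(\max\{t,-\ell\})$. The function $g$ is nondecreasing and $1$-Lipschitz, and $g'$ has compact support. Let $\bar g$ be the midpoint of its range.

On $[0,\infty)$, the function $g_0$ is concave and $g_0(t)\le k^{-2}\kappa_qt^{q-1}$. Hence $|g(s)-g(t)|\le h|s-t|^{q-1}$, where
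$$h=2^{2-q}k^{-2}\kappa_q\quad\text{if }\ell=\infty,\qquad h=k^{-2}\kappa_q+\ell^{2-q}\quad\text{if }\ell<\infty.$$
For (2), take $\ell=\infty$. For (3), take $\ell$ small. In both cases we can choose $k$ so close to $1$ that $kc>2h$. Put $m=(H-3)/h$ and $\lambda=c/H$. For large $H$,
$$\lambda<\ell,\qquad km\lambda>2(1+\lambda).\tag{3.2}$$

Consider
$$\Psi(t)=\Big[\frac1k+(1+kt)\iota(t)-|1+kt|^q\Big]+m\big[(1+kt)g(t)-t\big].$$
The first bracket is positive near $0$. It is also positive for large $|t|$, because $k>k^q$. The second bracket is positive for $t\ne0$, because $g(t)>t/(1+kt)$ for $t>0$ and $t\le g(t)<0$ for $t<0$. So $\Psi>0$ on $\mathbb R$ when $H$ is large. Fix such an $H$.

*Step 2: the space.* For $\varepsilon>0$, give $X=\mathbb R^2$ the norm
$$\|v\|=|v|_q+\frac{m\varepsilon^{q-1}}2\int|v_2-\varepsilon\tau v_1|\,g'(\tau)\,d\tau,$$
where $|\cdot|_q$ is the $\ell_q$ norm. For $v\ne0$, differentiation gives
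$$jv=\|v\|^{q-1}\Big(\frac{\iota(v)}{|v|_q^{q-1}}+\frac{m\varepsilon^{q-1}}2\int\operatorname{sgn}(v_2-\varepsilon\tau v_1)\,(-\varepsilon\tau,1)\,g'(\tau)\,d\tau\Big),\tag{3.3}$$
with $\iota$ acting coordinatewise. All limits below are taken as $\varepsilon\to0$. Note that $\|v\|/|v|_q\to1$ uniformly.

We claim that $\limsup H_X\le mh+2$. By homogeneity, it suffices to bound the Hölder quotients along sequences $\varepsilon\to0$ and $u\ne v$ with $\|v\|\le\|u\|=1$. We pass to subsequences as needed.

If $\|u-v\|$ stays away from $0$, the quotient is at most $2+o(1)$, because $j-\iota\to0$ uniformly on the unit ball.

Suppose that $\|u-v\|\to0$. The factors $\|\cdot\|^{q-1}$ and $|\cdot|_q^{1-q}$ in (3.3) tend to $1$, and their values at $u$ and $v$ differ by $O(\|u-v\|)=o(\|u-v\|^{q-1})$. The term containing $\iota$ contributes at most $2+o(1)$ to the quotient. The integral term is the same at $u$ and $v$ unless the segment $[u,v]$ meets a line $\mathbb R(1,\varepsilon\tau)$ with $\tau\in\operatorname{supp}g'$. In that case, $u$ and $v$ tend to the same point $\pm(1,0)$, and the difference of the integral terms has norm at most
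$$(1+o(1))\,m\varepsilon^{q-1}\Big|g\Big(\frac{u_2}{\varepsilon u_1}\Big)-g\Big(\frac{v_2}{\varepsilon v_1}\Big)\Big|\le(mh+o(1))\|u-v\|^{q-1}.$$
This proves the claim. For small $\varepsilon$, we therefore have $H_X\le mh+3=H$. Integrating $j$ and using Lemma 2.1 shows that $X$ is $q$-uniformly smooth.

*Step 3: the operator.* Define the linear operator $B$ by
$$(Bv)_2=\varepsilon v_1+kv_2,\qquad(Bv)_1=\varepsilon^{q-1}\Big(\frac{\varepsilon v_1}k-mv_2+m\bar g\,(Bv)_2\Big).$$
We show that $\langle Bv,jv\rangle\ge\|Bv\|^q$ for all $v$ when $\varepsilon$ is small. Otherwise there are violating vectors along a sequence $\varepsilon\to0$. After scaling and passing to a subsequence, one of two cases occurs.

In the first case, $v=(1,\varepsilon t)$ with $t\to t_0\in\mathbb R$. By (3.3), uniformly for bounded $t$,
$$j(1,\varepsilon t)=\big(1+o(1),\ \varepsilon^{q-1}[\iota(t)+mg(t)-m\bar g+o(1)]\big).\tag{3.4}$$
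Thus $\varepsilon^{-q}(\langle Bv,jv\rangle-\|Bv\|^q)\to\Psi(t_0)>0$, a contradiction.

In the second case, $|v|_q=1$ and $\varepsilon=o(|v_2|)$. Then
$$Bv=\big(O(\varepsilon^{q-1}|v_2|),\,(k+o(1))v_2\big),\qquad jv=(1+o(1))\iota(v)+O(\varepsilon^{q-1}).$$
Thus $\langle Bv,jv\rangle-\|Bv\|^q=(k-k^q+o(1))|v_2|^q>0$, again a contradiction.

*Step 4: proof of (2).* Here $g$ is odd. So $\bar g=0$, and $U(v_1,v_2)=(v_1,-v_2)$ is an isometry. Hence $A=UBU$ is $1$-inverse-strongly accretive, and $G=N^2$ with $N=U(I-\lambda B)$. By (3.2),
$$\det(I-N)=\lambda\varepsilon^q\Big(\frac2k-\lambda-m\lambda\Big)<0.$$
So $N$ has a real eigenvalue greater than $1$, and so does $G$. The observation at the start of the proof gives (2).

*Step 5: proof of (3).* Take $v=(1,0)$ and $b=Bv=(\varepsilon^q(1/k+m\bar g),\varepsilon)$. For $0\le s\le\lambda$, we have $g(-s)\le-s/(1+\lambda)$. By (3.4) and (3.2),
$$\frac{\phi(v)-\phi(v-\lambda b)}{\varepsilon^q}\to\int_0^\lambda\Big(\frac1k-s^{q-1}+mg(-s)\Big)ds\le\frac\lambda k-\frac{m\lambda^2}{2(1+\lambda)}<0.$$
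Hence $\|v-\lambda Bv\|>\|v\|$ for small $\varepsilon$. $\square$

**Corollary 3.4** *For $1<p\le2$, let $\Lambda_p^*$ be the supremum of the numbers $\Lambda$ for which Theorem 3.1 holds in a given nonzero $L_p$ space, with $q=p$. Then $1\le\Lambda_p^*\le2$, and*
$$0\le2-\Lambda_p^*\le2(7/8)^{1/(p-1)}\quad\text{for }1<p\le1.1.$$

*Proof* Combine cases (c) and (d) of Theorem 3.1 with Theorem 3.3(1). $\square$

**Remark 3.5** Case (a) of Theorem 3.1 contains Theorem 3.1 of Cai [4]. The other cases compare with it as follows.

1. For fixed $q<2$, the ratio of (b) to (a) is at least $\frac34q^{-1/(q-1)}C_q^{(2-q)/(q-1)}$, which is unbounded as $C_q\to\infty$.
2. In $L_p$, Lemma 2.1 restricted to a line gives $(1-t)^p-t^p+pt^{p-1}\le C_p$ for $0<t<1$, while $C_p\le2^{2-p}$. So $C_p\to2$ as $p\to1$, and (a) equals $(\frac12+o(1))^{1/(p-1)}$. For $p=1.02$, the choice $t=0.01$ shows that (a) is below $10^{-13}$, whereas (d) exceeds $1.99$.
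3. For $q<2$, the coefficient $2\kappa_q$ in (b) is the best possible for nonexpansiveness of the forward step. For convergence of (1.3), we have located the best coefficient only up to the factor $2^{2-q}<2$.
4. For $q=2$, the constants (a) and (b) coincide. For $q<2$ and moderate $C_q$, (a) can be the larger one, so one should use the largest constant that applies.

**Remark 3.6** The improvement cannot be obtained from (1.1) at a single pair of points. Let $X=\ell_p^2$, whose constant $C_p$ equals that of the real line, and let $\lambda>(p/C_p)^{1/(p-1)}$. There are $t\in\mathbb R$ and $\sigma>1$ with
$$|t-\lambda|^p-|t|^p+p\lambda\iota(t)>p\lambda\sigma.$$
Put $v=(R,t)$ and $b=(R^{1-p}(\sigma-\iota(t)),1)$. For large $R$, we have $\langle b,jv\rangle=\sigma\ge\|b\|^p$, but $\|v-\lambda b\|>\|v\|$. So the mapping $0\mapsto0$, $v\mapsto b$ satisfies (1.1) with $\alpha=1$ on $\{0,v\}$, and its forward step is not nonexpansive.

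## 4 Applications

In this section, $\Lambda$ is a step constant for the $q$-uniformly smooth space $X$, and conditions (i)-(iii) are in force.

(I) Application to strict pseudocontractions.

**Theorem 4.1** *Let $C,T,f,\theta$ be as in Theorem 3.1, and let $S_i:C\to C$ be a $\delta_i$-strict pseudocontraction for $i=1,2$. Suppose that*
$$0<\lambda\le\min\{1,\Lambda\delta_1^{1/(q-1)}\},\qquad0<\mu\le\min\{1,\Lambda\delta_2^{1/(q-1)}\}.$$
*Put $G=((1-\lambda)I+\lambda S_1)((1-\mu)I+\mu S_2)$, and assume $F=F(G)\cap F(T)\ne\emptyset$. Then, for any $x_1\in C$, the sequence*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT_\theta Gx_n$$
*converges strongly to a point of $F$ satisfying (3.1).*

*Proof* Apply Theorem 3.1 with $A=I-S_1$ and $B=I-S_2$. Since $\lambda,\mu\le1$, both forward steps stay in $C$, so $Q_C$ leaves them unchanged. $\square$

(II) Application to zeros of a sum of accretive operators.

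If $M$ is an $m$-accretive operator in $X$, then its resolvent $J_\lambda=(I+\lambda M)^{-1}$ is a nonexpansive mapping defined on all of $X$.

**Theorem 4.2** *Let $A:X\to X$ be $\alpha$-inverse-strongly accretive, and let $M$ be $m$-accretive with $F=(A+M)^{-1}0\ne\emptyset$. Let $f:X\to X$ be a contraction and $0<\lambda\le\Lambda\alpha^{1/(q-1)}$. Then, for any $x_1\in X$, the sequence*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nJ_\lambda(x_n-\lambda Ax_n)$$
*converges strongly to a point of $F$ satisfying (3.1).*

*Proof* By Lemma 2.11 with $C=X$, the mapping $W=J_\lambda(I-\lambda A)$ is nonexpansive. Moreover, $Wx=x$ if and only if $-Ax\in Mx$. The result follows from Lemma 2.3. $\square$
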